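# Exact Monotonicity Constraints for Lattice Classifiers and the Limits of Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract** A lattice classifier thresholds the multilinear interpolation of a look-up table on $D$ inputs. Kraft and Gupta showed that for $D=2$ its monotonicity is decided by the sign of a determinant, and gave quadratic constraints that are sufficient, but not necessary, for larger $D$. We ask which polynomials replace that determinant. We show that the boundary of the set of monotonic classifiers is defined by the hyperdeterminants of the faces of the table, and that none of them can be omitted. Hence any exact system of polynomial constraints has total degree at least $(D+1)!$. The quadratic constraints turn out to be exact for a different problem. For $D\ge4$, a generic monotonic classifier can be approximated arbitrarily well by monotonic calibrated lattices if and only if it satisfies them on the bounding box of its decision boundary. For $D=3$, calibration reproduces almost every monotonic classifier.

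**Keywords** shape constraints · classification · hyperdeterminants · calibration

## 1 Introduction

Many decisions should respect an ordering of their inputs. For example, a patient who is referred to a specialist should still be referred if one test result gets worse. The usual way to guarantee this is to threshold a monotonic function, such as a constrained lattice [9], [16] or a certified neural network [12]. This asks for more than is needed, because only the sign of the function affects the decision.

Kraft and Gupta [11] studied how to constrain the decision alone. For two-input lattices with $v_{00}<0<v_{11}$, they proved that the classifier is monotonic exactly when $v_{00}v_{11}\le v_{01}v_{10}$. For more inputs they gave sufficient quadratic constraints, and found monotonic classifiers that violate them. They also showed that for two inputs, a calibration layer lets a monotonic function reproduce a monotonic classifier, and they suggested that this fails from three inputs on. We know of no sharper results on either problem.

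The two-input condition is the sign of a determinant. This raises the question, "Which polynomials take the place of that determinant in higher dimensions?" If they are not the quadratic ones, a second question follows: "What do the quadratic constraints describe?" We answer both.

### 1.1 Background on Hyperdeterminants

A table $v$ indexed by $\{0,1\}^k$ defines the form $F(y_1,\dots,y_k)=\sum_x v_x\prod_d y_{d,x_d}$, where $y_d\in\mathbb C^2$. For $k\ge2$, the *hyperdeterminant* is an integer polynomial in $v$, irreducible over $\mathbb C$. It vanishes exactly when all partial derivatives of $F$ vanish at some point with every $y_d\ne0$. Its degree $N_k$ is given by

$$\sum_{k\ge0}N_k\frac{z^k}{k!}=\frac{e^{-2z}}{(1-z)^2};\tag{1}$$

see [8, Chapter 14]. For $k=2,\dots,6$ the degrees are $2,4,24,128,880$. The case $k=2$ is the ordinary determinant, and the case $k=4$ has 2,894,276 terms [10].

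For a face $\Phi$ of $[0,1]^D$ of dimension at least two, let $\mathrm{Det}_\Phi$ be the hyperdeterminant of the entries on $\Phi$. For a vertex $\Phi=\{x\}$, let $\mathrm{Det}_\Phi=v_x$. The product

$$E_D=\prod_{\dim\Phi\ne1}\mathrm{Det}_\Phi$$

is the *principal determinant* of the cube [8], [10]. There are $\binom Dk2^{D-k}$ faces of dimension $k$, so multiplying (1) by $e^{2z}$ gives $\deg E_D=(D+1)!$.

It is a general principle that real hypersurfaces change topology only where such discriminants vanish [8], and hyperdeterminants also bound regions of given real tensor rank [15]. Our main task is to show that every factor of $E_D$ is needed for monotonicity.

### 1.2 Main Contributions

First, we show in Section 3 that $E_D$ is the minimal polynomial vanishing on the boundary of the set of monotonic classifiers. Every exact system of polynomial constraints must contain all of its factors.

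Second, we show in Section 4 that semidefinite programming does not offer a way around this. For $D\ge6$, a convex subproblem obtained by fixing half of the table has no semidefinite description of any size.

Third, we determine in Section 5 what calibration can express. For $D=3$, a calibrated *linear* model reproduces almost every monotonic lattice classifier. For $D\ge4$, calibration generically reaches just the classifiers that satisfy the quadratic constraints on a certain box, even if we only ask for approximation.

## 2 Preliminaries

Let $D\ge2$. We identify a table $v\in\mathbb R^{2^D}$ with the single-cell lattice

$$f(\xi)=\sum_{x\in\{0,1\}^D}v_x\prod_{d=1}^D\xi_d^{x_d}(1-\xi_d)^{1-x_d},\qquad\xi\in[0,1]^D.$$

Its classifier is $I_{f>0}$, and *monotonic* means non-decreasing in every input. Given an input $d$, let $\underline f$ and $\overline f$ be the restrictions of $f$ to $\xi_d=0$ and $\xi_d=1$, with tables $\underline v$ and $\overline v$.

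A *violation* in input $d$ is a point $\zeta\in[0,1]^{D-1}$ with $\underline f(\zeta)>0>\overline f(\zeta)$. A violation rules out monotonicity of the classifier. A *weak violation* is a point with $\underline f(\zeta)\ge0\ge\overline f(\zeta)$. We call $f$ *strict* if it has no weak violation in any input.

**Lemma 1.** *A lattice is strict if and only if all its partial derivatives are positive at all its zeros in the cube. In that case*

$$f(\xi)\ge0,\quad\xi'\ge\xi,\quad\xi'\ne\xi\quad\Longrightarrow\quad f(\xi')>0,\tag{2}$$

*so its classifier is monotonic. The strict tables form an open set, as do the tables with a violation.*

*Proof* An affine function on $[0,1]$ has a zero and non-positive slope exactly when it is non-negative at $0$ and non-positive at $1$. This gives the equivalence, and (2) follows by raising one coordinate at a time. Openness follows from continuity and compactness of the cube. ∎

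The next lemma supplies all our examples. In it, we write $\xi=(\zeta,t)$ with $t=\xi_D$.

**Lemma 2.** *Let $q(\zeta)=q(0)+\sum_j\zeta_j$ with $q(0)\le0$. Let $p(\zeta)$ be multilinear. Suppose that on $[0,1]^{D-1}$ we have $|\partial_jp|<1$ for all $j$, and $p\ge0$ wherever $q=0$. Then the weak violations of $f=q+tp$ are exactly the points with $q=p=0$, in input $t$.*

*Proof* Since $\partial_jf>0$ for $j<D$, only input $t$ can have a weak violation. Suppose $q(\zeta)\ge0\ge(q+p)(\zeta)$. Choose $\zeta'$ on the segment from $0$ to $\zeta$ with $q(\zeta')=0$. Then

$$0\le p(\zeta')=(q+p)(\zeta')\le(q+p)(\zeta)\le0.$$

As $q+p$ is strictly increasing, $\zeta'=\zeta$ and $p(\zeta)=0$. The converse is immediate. ∎

The *quadratic constraints* of [11, Theorem 4] require one of the following for each input:

1. $\underline v_x\le0$ for all $x$, or $\overline v_x>0$ for all $x$.
2. For some $x$ with $\underline v_x\overline v_x>0$, we have $\underline v_y|\overline v_x|\le\overline v_y|\underline v_x|$ for all $y$.

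We restate them using the multiplier from the proof of that theorem.

**Lemma 3.** *For a strict lattice and a fixed input, the following are equivalent: (i) the quadratic constraints hold; (ii) $(1-\beta)\underline v\le\beta\overline v$ for some $\beta\in[0,1]$; (iii) $\underline v\le\alpha\overline v$ for some $\alpha>0$.*

*Proof* Condition 1 gives (ii) with $\beta\in\{0,1\}$. Condition 2 gives (ii) with $\beta/(1-\beta)=\underline v_x/\overline v_x$.

Assume (ii). If $0<\beta<1$, then (iii) is immediate. If $\beta=0$, strictness shows that each $x$ has $\underline v_x<0$ or $\underline v_x=0<\overline v_x$, so any small $\alpha$ works. Symmetrically, any large $\alpha$ works if $\beta=1$.

Assume (iii), and take the infimum of the admissible $\alpha$. If it is zero, then $\underline v\le0$. Otherwise it is attained and equals some ratio $\underline v_x/\overline v_x$, which gives condition 2. ∎

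## 3 Which Polynomials Replace the Determinant?

### 3.1 Monotonicity Changes Only Where a Hyperdeterminant Vanishes

Let $\zeta$ be a weak violation, and let $\Psi$ be the face of $[0,1]^{D-1}$ that contains $\zeta$ in its relative interior. Consider those of $\underline f,\overline f$ that vanish at $\zeta$. We call $\zeta$ *regular* if their gradients along $\Psi$ are linearly independent at $\zeta$.

**Lemma 4.** *If $\zeta$ is regular, then $f$ has a violation. If $\zeta$ is not regular, then $E_D(v)=0$. If in the latter case $\dim\Psi\ge1$ and both functions vanish at $\zeta$, then $\mathrm{Det}_{\Psi\times[0,1]}(v)=0$.*

*Proof* In the regular case, a small move within $\Psi$ gives the vanishing functions any prescribed signs and preserves the signs of the others.

Suppose $\zeta$ is not regular. If $\Psi$ is a vertex, then a table entry vanishes, so assume $\dim\Psi\ge1$. Put $y_j=(1-\zeta_j,\zeta_j)$ for the free inputs of $\Psi$. Note that a linear form in $y_j$ is identically zero if its value and its derivative in $\zeta_j$ both vanish.

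If only one of the two functions vanishes, its gradient along $\Psi$ is zero. Hence its hyperdeterminant on $\Psi$ vanishes or, if $\Psi$ is an edge, both of its entries on $\Psi$ vanish.

If both vanish, then $\lambda_0\nabla\underline f+\lambda_1\nabla\overline f=0$ along $\Psi$ for some $\lambda\ne0$. Set $y_d=\lambda$, where $d$ is the violated input. All partial derivatives of the form on $\Psi\times[0,1]$ then vanish at $y$. ∎

### 3.2 Every Hyperdeterminant Is Necessary

**Theorem 5.** *(a) On each connected component of $\{E_D\ne0\}$, either every table is strict or every table has a violation.*

*(b) Let $P$ be a nonzero real polynomial in $v$. Suppose that on each component of $\{P\ne0\}$, either almost all classifiers are monotonic or almost none are. Then $E_D$ divides $P$.*

*Proof* By Lemma 4, a table with $E_D\ne0$ is strict or has a violation. These are disjoint open conditions, which proves (a).

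For (b), fix a face $\Phi$ with $\dim\Phi\ne1$. We will construct an open ball $U$ of tables such that:

- $U$ contains a strict table and a table with a violation;
- every table in $U$ with $\mathrm{Det}_\Phi\ne0$ is strict or has a violation.

Given $U$, suppose that $\mathrm{Det}_\Phi$ does not divide $P$. By irreducibility, $\{P=\mathrm{Det}_\Phi=0\}$ has codimension at least two, so its complement in $U$ is connected. Near each point of this complement, the indicator of monotonicity is almost everywhere constant. It is therefore almost everywhere constant on $U$, contradicting the first property and Lemma 1. Thus $\mathrm{Det}_\Phi$ divides $P$. These factors are distinct irreducibles, so (b) follows.

*Vertices.* For $x\ne0$, take a small ball around the table with $v_x=0$ and all other entries $1$. If $v_x>0$, then $f$ has no zeros and is strict. If $v_x<0$, there is a violation on an edge ending at $x$. For $x=0$, argue symmetrically with all other entries $-1$.

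*Faces of dimension at least two.* Relabel the inputs so that $\Phi=\Psi\times[0,1]$. Let $A\ne\emptyset$ and $J$ be the free and the fixed inputs of $\Psi$. Let $\zeta^*$ be the center of $\Psi$, and put $u=\zeta-\zeta^*$. The function $\rho=\sum_{j\in J}|u_j|$ is affine on the cube, and $\rho\le D-2$. Define

$$q=\sum_{j<D}u_j,\qquad p=\epsilon\Big(D\rho-2\sum_{i<j,\ i,j\in A}u_iu_j\Big),$$

with $\epsilon>0$ so small that all $|\partial_jp|<1$. Where $q=0$, we have

$$p/\epsilon=D\rho+\sum_{i\in A}u_i^2-\Big(\sum_{j\in J}u_j\Big)^2\ge2\rho+\sum_{i\in A}u_i^2.$$

By Lemma 2, the only weak violation of $f^*=q+tp$ is $\zeta^*$, and $f^*+st$ is strict for $s>0$. For $s<0$, the point $\zeta^*$ is a regular weak violation of $f^*+st$. So every ball around $f^*$ has the first property.

Now let $f$ be close to $f^*$ and not strict. By compactness, it has a weak violation in input $t$ at some $\zeta$ close to $\zeta^*$. The face $\Psi'$ with $\zeta$ in its relative interior contains $\Psi$. Fix $i\in A$. Both $\partial_i\underline f(\zeta)$ and $\partial_i\overline f(\zeta)$ are close to $1$, so neither gradient along $\Psi'$ is zero.

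If $\Psi'\ne\Psi$, then some $j\in J$ is free in $\Psi'$. The $(i,j)$-components of the two gradients are close to $(1,1)$ and $(1,1\pm\epsilon D)$, so the gradients are independent. Thus $\zeta$ can fail to be regular only if $\Psi'=\Psi$ and both functions vanish at $\zeta$. By Lemma 4, either $f$ has a violation or $\mathrm{Det}_\Phi(v)=0$. This is the second property. ∎

**Corollary 6.** *The polynomials vanishing on the boundary of the set of monotonic classifiers are exactly the multiples of $E_D$. If a Boolean combination of sign conditions on nonzero polynomials $P_1,\dots,P_m$ characterizes monotonicity for almost all tables, then*

$$\sum_i\deg P_i\ge(D+1)!\qquad\text{and}\qquad\max_i\deg P_i\ge N_D\sim e^{-2}(D+1)!.$$

*Proof* By Theorem 5(a), $E_D$ vanishes on the boundary. Part (b) applies to any nonzero polynomial vanishing there, and also to $\prod_iP_i$. The hyperdeterminant of the whole table is irreducible, so it divides a single $P_i$. The asymptotics follow from the double pole in (1). ∎

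Thus no system of quadratic constraints on the table is exact for $D\ge3$, however many case distinctions it makes. Three inputs require degree at least $4$, and four inputs require degree at least $24$.

## 4 Do Auxiliary Variables Help?

A set with a boundary of high degree may still be tractable as the projection of a simpler set. The natural place to look is a convex subproblem of training. If $\underline f$ is fixed, then the classifier is monotonic in that input exactly when $\overline f>0$ wherever $\underline f>0$ [11, Lemma 2]. This is a convex condition on $\overline v$.

A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. These sets are closed under linear sections, linear images and taking dual cones [13]. A quadratic form is *copositive* if it is non-negative on the non-negative orthant. Bodirsky, Kummer and Thom [2] proved that the cone of copositive forms in five or more variables is not a spectrahedral shadow.

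**Theorem 7.** *Let $D\ge6$ and fix $\underline f=q=\sum_{j<D}\zeta_j-1$. The set $K$ of all $\overline f$ that make the classifier monotonic in the last input is not a spectrahedral shadow. The same holds if monotonicity is required in all inputs.*

*Proof* Intersect $K$ with the polynomials of degree at most two. Map each of these linearly to the unique quadratic form that agrees with it on the hyperplane $q=0$. Every element of $K$ is non-negative on the closure of $\{q>0\}$ in the cube, which contains the unit simplex. So the image consists of copositive forms.

Conversely, let $Q$ be a form that is positive on the simplex. Replacing each $\zeta_j^2$ by $\zeta_j(1-\sum_{i\ne j}\zeta_i)$ gives a multilinear $p$ that equals $Q$ on $q=0$. By Lemma 2, $q+\epsilon tp$ is strict for small $\epsilon>0$. Hence $\epsilon Q$ lies in the image, for either version of $K$.

The double dual cone of the image is therefore the copositive cone in $D-1\ge5$ variables. If $K$ were a spectrahedral shadow, that cone would be one too. ∎

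## 5 What Do the Quadratic Constraints Describe?

A *monotonic calibrated lattice* is a function $G(\xi)=g(c_1(\xi_1),\dots,c_D(\xi_D))$. Here $g$ is a monotonic single-cell lattice function, and each calibrator $c_d\colon[0,1]\to[0,1]$ is continuous, non-decreasing and onto. We say that $G$ *reproduces* $f$ if $I_{G>0}=I_{f>0}$ on $(0,1)^D$. The *error* of $G$ is the volume of the set where the two classifiers differ.

Throughout this section, $f$ is strict and $f(0,\dots,0)<0<f(1,\dots,1)$. By Theorem 5(a), this covers almost every non-constant monotonic classifier. Let $Z=\{\xi\in(0,1)^D: f(\xi)=0\}$ be the decision boundary. Its *bounding box* $B=\prod_d[a_d,b_d]$ is the smallest closed box containing it.

**Lemma 8.** *The set $Z$ is connected, and its projection to input $d$ is $(a_d,b_d)$. For each $\xi\in(0,1)^D$ there is $\pi(\xi)\in Z$ such that every coordinate of $\xi-\pi(\xi)$ has the sign of $f(\xi)$.*

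*Proof* By (2), the polygonal path from $(0,\dots,0)$ through $\xi$ to $(1,\dots,1)$ contains exactly one zero $\pi(\xi)$, and it has the stated property. Uniqueness and compactness make $\pi$ continuous. Its image is $Z$, so $Z$ is connected. The projections of $Z$ are open by the implicit function theorem. ∎

### 5.1 Quadratic Constraints Are Sufficient for Calibration

We say that the quadratic constraints hold *on a box* if they hold for the table of values of $f$ at its corners. The following construction is the projective change of parameter familiar from rational Bézier curves [14].

**Theorem 9.** *If the quadratic constraints hold on some box between $B$ and $[0,1]^D$, then a monotonic calibrated lattice reproduces $f$.*

*Proof* The point $\pi(\xi)$ is interior to the box. Hence clamping each coordinate of $\xi$ to the box preserves the signs of $\xi-\pi(\xi)$, and by (2) it preserves the sign of $f$. Clamping and rescaling can be absorbed into the calibrators, so we may assume that the box is the unit cube.

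Take multipliers $\alpha_d$ from Lemma 3, and let $g$ have the table $v_x\prod_d\alpha_d^{x_d}$. This table is non-decreasing along every edge, so $g$ is monotonic. Put

$$m_d(s)=1-s+s/\alpha_d,\qquad c_d(s)=\frac{s/\alpha_d}{m_d(s)}.$$

Then $1-c_d(s)=(1-s)/m_d(s)$, and substitution gives $G(\xi)=f(\xi)/\prod_dm_d(\xi_d)$. The denominator is positive. ∎

The simulations in [11, Section 7] kept only target classifiers that satisfy the quadratic constraints. Theorem 9 explains why calibration did so well there: almost every such target is exactly a thresholded monotonic calibrated lattice.

### 5.2 Three-Input Case

For distinct inputs $i,j$, we use the well-known polynomial [1], [4]

$$\Delta_{ij}=\partial_if\,\partial_jf-f\,\partial_i\partial_jf.$$

If $f=A_{00}+A_{10}\xi_i+A_{01}\xi_j+A_{11}\xi_i\xi_j$, then $\Delta_{ij}=A_{10}A_{01}-A_{00}A_{11}$. So $\Delta_{ij}$ does not depend on $\xi_i$ or $\xi_j$, and it has degree at most two in each other input. At zeros of $f$ in the cube, it equals $\partial_if\,\partial_jf>0$.

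It is classical in nomography that trilinear equations can be put in additive form [6], [7]. Strictness makes this form global and monotonic.

**Theorem 10.** *For $D=3$, every $f$ as above is reproduced by a monotonic calibrated lattice in which $g$ is affine.*

*Proof* Every $s\in[a_1,b_1]$ is the first coordinate of a zero in the closed cube, so $\Delta_{23}(s)>0$. Let $h_1$ be an antiderivative of $1/\Delta_{23}$ on this interval, extended continuously by constants. Define $h_2$ and $h_3$ likewise, and let $h(\xi)=\sum_dh_d(\xi_d)$. On $Z$,

$$\nabla h=\frac{\nabla f}{\partial_1f\,\partial_2f\,\partial_3f}.$$

Since $Z$ is a connected smooth surface, $h$ has a constant value $h_0$ on it. Comparing $\xi$ with $\pi(\xi)$ shows that $h-h_0$ has the sign of $f$ on the open cube. Rescale the $h_d$ to obtain the calibrators. ∎

### 5.3 Higher Dimensions: Quadratic Constraints Are Necessary

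Call $f$ *nondegenerate* if for every input $d$ there are two other inputs $i,j$ with the following property. The polynomials in $\xi_d$ obtained from $\Delta_{ij}$ by fixing the remaining $D-3$ inputs span all polynomials of degree at most two.

This is impossible for $D=3$. For $D\ge4$, it holds outside a proper algebraic set of tables. Indeed, it is a rank condition on the coefficients of $\Delta_{ij}$. For $d=1$ it is met by the polynomial $(\xi_2+\xi_3)(\xi_1+\xi_4)$, which has $\Delta_{23}=(\xi_1+\xi_4)^2$, and the other inputs are symmetric.

**Theorem 11.** *Let $D\ge4$ and let $f$ as above be nondegenerate. The following are equivalent:*

1. *The quadratic constraints hold on $B$.*
2. *Some monotonic calibrated lattice reproduces $f$.*
3. *There are monotonic calibrated lattices with arbitrarily small error.*

The idea is that accurate calibrators must nearly preserve cross-ratios, which leaves only the construction of Theorem 9. The use of logarithmic cross-ratios in Step 2 is modeled on Bonahon's treatment of Liouville currents [3].

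*Proof* By Theorem 9, we only need to show that the third statement implies the first. Let $G_n=g_n(c^n_1,\dots,c^n_D)$ have errors tending to zero. We use three observations.

(A) If $\xi^n\to\xi\in(0,1)^D$ and $f(\xi)\ne0$, then for large $n$ the label that $G_n$ gives to $\xi^n$ is the label that $f$ gives to $\xi$. Otherwise, by monotonicity, infinitely many $G_n$ would misclassify a fixed small box just below or just above $\xi$.

(B) If $s<s'$ lie in $(a_d,b_d)$, then $c^n_d(s)<c^n_d(s')$ for large $n$. To see this, take a point of $Z$ with $d$th coordinate in $(s,s')$. Move that coordinate to $s$ and to $s'$, and apply (A).

(C) Define the cross-ratio

$$\chi(r)=\frac{(r_2-r_1)(r_4-r_3)}{(r_3-r_1)(r_4-r_2)}.$$

Suppose a nonzero bilinear polynomial vanishes at four points $(r_k,s_k)$, where the $r_k$ are distinct and the $s_k$ are distinct. Then $\chi(r)=\chi(s)$. Indeed, one horizontal and one vertical line cannot cover these points, so the zero set is the graph of a Möbius map.

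For an increasing quadruple, $\chi(r)\in(0,1)$, and $\chi(r)$ grows when the intervals $[r_1,r_2]$ and $[r_3,r_4]$ are enlarged. In Steps 1 and 2 we consider one input, relabeled so that $(d,i,j)=(1,2,3)$. We write $w=(\xi_4,\dots,\xi_D)$ and $\chi_n(r)=\chi(c_1^n(r_1),\dots,c_1^n(r_4))$.

*Step 1: Calibration locally preserves the order of cross-ratios.* Fix $\xi^*\in Z$. There are an open interval $I\ni\xi_1^*$, a neighborhood $W$ of $w^*$, and a smooth function $\varphi$ such that

$$(s,\varphi(s,w),\xi_3^*,w)\in Z\qquad\text{for }s\in I,\ w\in W.$$

The function $\varphi$ is strictly decreasing in $s$.

Call two increasing quadruples $r,r'$ in $I$ *linked* if for every sequence $r^n\to r$ there is a sequence $r'^n\to r'$ with $\chi_n(r^n)=\chi_n(r'^n)$ for large $n$, and vice versa. This is an equivalence relation.

Given $r$ and $w\in W$, put $s_k=\varphi(r_k,w)$. For small $\tau$, define the *move* $r\mapsto r(\tau)$ by

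$$f(r_k(\tau),s_k,\xi_3^*+\tau,w)=0,\qquad k=1,\dots,4.$$

By (C), $\chi(r(\tau))=\chi(r)$. We claim that $r$ and $r(\tau)$ are linked. Given $r^n\to r$, observation (A) and the intermediate value theorem provide first $s_k^n\to s_k$, and then $r_k'^n\to r_k(\tau)$, such that

$$G_n(r_k^n,s_k^n,\xi_3^*,w)=0=G_n(r_k'^n,s_k^n,\xi_3^*+\tau,w).$$

For large $n$, the two bilinear slices of $g_n$ involved are nonzero by (A), and the calibrated coordinates are distinct by (B). Applying (C) twice gives $\chi_n(r^n)=\chi_n(r'^n)$. The reverse direction is identical.

The initial velocity of the move is

$$\frac{dr_k}{d\tau}(0)=-\frac{\partial_3f}{\partial_1f}=-\frac{\Delta_{23}(r_k,w)}{\Delta_{12}(\xi_3^*,w)}.\tag{3}$$

Since $\Delta_{23}$ is a polynomial and $W$ is open, nondegeneracy provides three values $w\in W$ for which the quadratics $\Delta_{23}(\cdot,w)$ are independent. Compose the three corresponding moves. By (3), the map $(\tau_1,\tau_2,\tau_3)\mapsto(r_1,r_3,r_4)$ has invertible derivative at zero, because a nonzero quadratic cannot have three roots.

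The increasing quadruples in $I$ with a given cross-ratio form a connected set, parametrized by the increasing triples $(r_1,r_3,r_4)$. We have shown that every equivalence class is open in this set. Hence any two quadruples with equal cross-ratio are linked.

Now suppose $\chi(r)<\chi(r')$. Shrink $[r_1',r_2']$ and $[r_3',r_4']$ toward their midpoints until the cross-ratio equals $\chi(r)$. The resulting quadruple is linked to $r$, and all nearby quadruples have their two intervals inside those of $r'$. Since $c_1^n$ is monotonic,

$$\chi(r)<\chi(r')\quad\Longrightarrow\quad\chi_n(r)\le\chi_n(r')\text{ for large }n.\tag{4}$$

*Step 2: The cross-ratios converge.* Put $y=-\log\chi$ and $y_n=-\log\chi_n$. Both are additive when $[r_2,r_3]$ is subdivided with $r_1,r_4$ held fixed. Suppose $y(r)/m>y(r')/m'$ for positive integers $m,m'$. Subdivide $r$ into $m$ quadruples with equal $y$, and $r'$ into $m'$ such quadruples. Applying (4) to all pairs of pieces gives $y_n(r)/m\ge y_n(r')/m'$ for large $n$.

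It follows that $y_n(r)/y_n(r')\to y(r)/y(r')$. So there are $\lambda_n>0$ such that $y_n(r)=\lambda_n(y(r)+o(1))$ for every fixed $r$ in $I$.

Any five increasing numbers satisfy

$$\chi(r_1,r_2,r_3,r_4)+\frac{\chi(r_2,r_3,r_4,r_5)}{\chi(r_1,r_3,r_4,r_5)}=1.$$

Apply this to five points of $I$ and to their calibrated values. With $\theta=\chi(r_1,r_2,r_3,r_4)$, we get

$$\theta^{\lambda_n(1+o(1))}+(1-\theta)^{\lambda_n(1+o(1))}=1.$$

The function $\theta^\lambda+(1-\theta)^\lambda$ decreases strictly from $2$ to $0$, so $\lambda_n\to1$. Thus $\chi_n\to\chi$ on $I$.

Equivalently, there are Möbius maps $T_n$ such that $T_n\circ c_1^n$ tends pointwise to the identity on $I$. Such intervals $I$ cover $(a_1,b_1)$. If $T_n'$ belongs to an overlapping interval, then evaluating at three common points shows that $T_n'T_n^{-1}$ tends to the identity. So the same maps $T_n$ work on both intervals, and by connectedness on all of $(a_1,b_1)$. Hence calibrated cross-ratios converge to the true ones throughout $(a_d,b_d)$, for every input $d$.

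*Step 3: Passing to the limit.* Let $B'=\prod_d[a_d',b_d']$ lie in the interior of $B$ and have a point of $Z$ in its own interior. Let $R_d^n$ be the Möbius map that agrees with $c_d^n$ at the endpoints and the midpoint of $[a_d',b_d']$. It maps this interval increasingly onto $[c_d^n(a_d'),c_d^n(b_d')]$, so we may take its affine denominator $m_d^n$ to be positive there. By Step 2, $\eta_d^n=(R_d^n)^{-1}\circ c_d^n$ tends pointwise to the identity on $[a_d',b_d']$.

The function

$$F_n(\eta)=g_n\big(R_1^n(\eta_1),\dots,R_D^n(\eta_D)\big)\prod_dm_d^n(\eta_d)$$

is multilinear, and $F_n(\eta^n(\xi))$ has the sign of $G_n(\xi)$ for $\xi\in B'$. Scale $F_n$ to unit norm and pass to a convergent subsequence, with limit $F\ne0$. By (A), on $B'$ we have $F\ge0$ where $f>0$ and $F\le0$ where $f<0$. So $F$ vanishes on an open piece of the hypersurface $Z$.

The polynomial $f$ is irreducible. Otherwise it would have two non-constant factors in disjoint sets of inputs. At a point of $Z$ one factor vanishes, and then so do the derivatives of $f$ in the inputs of the other, contradicting strictness. Hence $f$ divides $F$. Since $f$ involves every input and $F$ is multilinear, $F$ is a constant multiple of $f$. The constant is positive by the sign conditions.

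Finally, $F_n/\prod_dm_d^n$ is monotonic on $B'$. So the corner values of $F_n$ satisfy condition (ii) of Lemma 3 in input $d$, with

$$\beta=\frac{m_d^n(a_d')}{m_d^n(a_d')+m_d^n(b_d')}.$$

That condition is closed, because $\beta$ ranges over a compact set. It therefore holds for $f$ on $B'$ and, letting $B'$ grow, on $B$. Lemma 3 now gives the quadratic constraints on $B$. ∎

**Corollary 12.** *For every $D\ge4$ there is a nonempty open set of monotonic lattice classifiers, for each of which the error of monotonic calibrated lattices is bounded away from zero.*

*Proof* Let $k=D-1$ and $u_j=\zeta_j-\frac12$. Take $f=q+tp$ with

$$q=\sum_ju_j,\qquad p=\epsilon\Big(\tfrac12-2\sum_{i<j}u_iu_j\Big).$$

Where $q=0$, we have $p=\epsilon(\frac12+\sum_ju_j^2)>0$. So $f$ is strict for small $\epsilon$ by Lemma 2.

Since $k\ge3$, for small $\epsilon$ the lattice is negative at the origin and its neighboring vertices, and positive at the opposite vertex and its neighbors. Every slice $\xi_d=s$ with $0<s<1$ therefore meets $Z$, so $B$ is the whole cube.

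At $\zeta=(1,\dots,1)$ and $\zeta=0$ we have $q=\pm k/2$ and $p=-\gamma$, for the same $\gamma>0$. A multiplier for input $t$ would have to satisfy

$$k/2\le\alpha(k/2-\gamma)\qquad\text{and}\qquad-k/2\le\alpha(-k/2-\gamma).$$

These force $\alpha>1$ and $\alpha<1$, respectively. All these properties persist under small perturbations of the table. Nondegenerate tables are open and dense, so Theorem 11 gives the claim. ∎

Table 1 shows the case $D=4$, $\epsilon=1/3$, scaled by $6$. Lemma 2 applies because $|\partial_jp|\le2/3$, and the signs in the table show that $B$ is the whole cube. With $z_j=2\zeta_j-1$,

$$\Delta_{34}\propto1+z_1^2+z_1z_2+z_2^2,\qquad\Delta_{12}\propto9+t^2-3tz_3+t^2z_3^2,$$

so by symmetry the lattice is nondegenerate. The outer columns would require $\alpha\le9/11$ and $\alpha\ge9/7$.

Table 1: A monotonic four-input classifier that monotonic calibrated lattices cannot approximate arbitrarily well.

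| $x_1+x_2+x_3$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $x_4=1$ | −11 | −1 | 5 | 7 |
| $x_4=0$ | −9 | −3 | 3 | 9 |

## 6 Conclusions

We asked what becomes of the two-input determinant condition in higher dimensions. It is replaced by the hyperdeterminants of all faces of the table, each of which is needed, so exact constraints have factorial degree. From six inputs on, even a convex subproblem has no semidefinite description.

The quadratic constraints instead characterize calibration. Almost every classifier that satisfies them is already a thresholded monotonic calibrated lattice, with one parameter per calibrator. For generic targets with four or more inputs, more flexible calibrators extend this class only by clamping to the bounding box. The gap anticipated in [11] has measure zero for three inputs and contains an open set from four inputs on.

Two questions remain. Theorem 5 identifies the boundary of the monotonic classifiers, but does not list the monotonic components of $\{E_D\ne0\}$. Corollary 12 gives no numerical bound on the error, and it would be useful to know how large that error can be, and how many lattices an ensemble [5] needs to make it small.

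## References

1. Adler, V.E., Bobenko, A.I., Suris, Yu.B.: Classification of integrable equations on quad-graphs. The consistency approach. Communications in Mathematical Physics **233**, 513–543 (2003)
2. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. Journal of the European Mathematical Society (online 2024)
3. Bonahon, F.: The geometry of Teichmüller space via geodesic currents. Inventiones Mathematicae **92**, 139–162 (1988)
4. Brändén, P.: Polynomials with the half-plane property and matroid theory. Advances in Mathematics **216**, 302–320 (2007)
5. Canini, K., Cotter, A., Fard, M.M., Gupta, M.R., Pfeifer, J.: Fast and flexible monotonic functions with ensembles of lattices. Advances in Neural Information Processing Systems (2016)
6. Clark, J.: Théorie générale des abaques d'alignement de tout ordre. Revue de Mécanique **21–22** (1907–1908)
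7. d'Ocagne, M.: Traité de Nomographie, 2nd edn. Gauthier-Villars (1921)
8. Gelfand, I.M., Kapranov, M.M., Zelevinsky, A.V.: Discriminants, Resultants, and Multidimensional Determinants. Birkhäuser (1994)
9. Gupta, M.R., et al.: Monotonic calibrated interpolated look-up tables. Journal of Machine Learning Research **17**(109), 1–47 (2016)
10. Huggins, P., Sturmfels, B., Yu, J., Yuster, D.S.: The hyperdeterminant and triangulations of the 4-cube. Mathematics of Computation **77**, 1653–1679 (2008)
11. Kraft, D., Gupta, M.R.: Monotonicity shape constraints for binary classifiers. Manuscript STCO-D-19-00096 (2019)
12. Liu, X., Han, X., Zhang, N., Liu, Q.: Certified monotonic neural networks. Advances in Neural Information Processing Systems (2020)
13. Netzer, T., Plaumann, D.: Geometry of Linear Matrix Inequalities. Birkhäuser (2023)
14. Patterson, R.R.: Projective transformations of the parameter of a Bernstein-Bézier curve. ACM Transactions on Graphics **4**(4), 276–290 (1985)
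15. Seigal, A., Sturmfels, B.: Real rank two geometry. Journal of Algebra **484**, 310–333 (2017)
16. You, S., Ding, D., Canini, K., Pfeifer, J., Gupta, M.R.: Deep lattice networks and partial monotonic functions. Advances in Neural Information Processing Systems (2017)
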